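# Mean-Square Contraction and Pathwise Instability of Critically Damped Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein guarantees for Score-based Generative Models (SGMs) usually rest on one fact: for strongly log-concave data, two backward trajectories driven by the same noise contract. We ask whether this survives for Critically-damped Langevin Diffusions (CLDs), where the noise on the position has size $\varepsilon$ and may vanish. For strongly log-concave laws on phase space, the answer depends on the moment considered. In mean square, the backward flow satisfies the sharp Gaussian contraction bound for every $\varepsilon\ge0$. Pathwise, its worst Lipschitz constant over $L$-log-smooth laws has exact order $(\varepsilon\vee L^{-1/3})^{-(\sqrt{13}-3)/2}$. Blow-up already occurs in a finite moment. Pathwise blow-up also occurs with independent position and velocity, but not with an independent isotropic Gaussian velocity. As an application, the Euler sampler has Wasserstein discretization error $O(\sqrt d\,(h+\varepsilon\sqrt h))$, without smoothness, ellipticity or independence.

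## 1 Introduction

Diffusion-based generative models produce samples by reversing a noising process (Song et al., 2021). Their accuracy depends on how the reversed dynamics propagates the errors made along the way.

**Contraction of backward dynamics.** For isotropic noise and strongly log-concave data, the backward flow obeys a deterministic, dimension-free Lipschitz bound. This is the mechanism behind the Brownian transport map of Mikulincer and Shenfeld (2024). Related one-sided Hessian bounds give first-order Wasserstein rates for denoising diffusions (Arsenyan et al., 2025; Koike, 2026). Klartag and Lehec (2025) use the same synchronous coupling within the stochastic localization of Eldan (2013).

**Critically-damped Langevin Diffusion.** Dockhorn et al. (2022) add a velocity to the data and inject noise only into that velocity. Guarantees for this model are known in relative entropy (S. Chen et al., 2023; Conforti et al., 2025), and Z. Chen et al. (2026) prove decay of a modified Fisher divergence along its backward flow. These results compare laws and do not control coupled trajectories.

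Strasman et al. (2025) obtain Wasserstein bounds of order $\sqrt h$ in the step size $h$. In their Section 3.1 they observe that the mixed position–velocity derivative of the log-density blocks the usual contraction argument. They then introduce a position noise $\varepsilon$ to restore ellipticity. This raises two questions. Can the mixed derivative actually destabilize the flow of a log-concave law? If so, how much stability does $\varepsilon$ recover?

**Contributions.** We answer both questions for arbitrary strongly log-concave laws on phase space.

- In mean square there is no instability, and Gaussian laws are extremal (Theorem 3.1).
- Pathwise there is one. We determine its exact order in the position noise and in the smoothness constant (Theorem 3.2).
- Moments of order up to $11.9$ stay bounded, but some finite moment can be infinite (Theorem 3.3).
- The mean-square estimate suffices to prove a first-order Wasserstein bound for the degenerate Euler sampler (Theorem 3.4).

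The usual initialization, with an independent Gaussian velocity, is pathwise stable (Proposition 3.5). Our counterexamples show that this is due to its Gaussian structure and does not follow from Hessian bounds.

## 2 Notation and Background

**Notation.** Points of $\mathbb R^{2d}$ are written $u=(u^x,u^v)$. Matrices with two rows or columns act through their Kronecker product with $\mathbf I_d$. We write $\|u\|_R^2=u^\top Ru$, and $\preccurlyeq$ for the order on symmetric matrices. The relation $\asymp$ means comparability up to constants, in this order when applied to matrices. Throughout, $a,\sigma>0$ are fixed, $\varepsilon\in[0,1]$ and $T\ge1$. Constants $c,C>0$ may change from line to line and never depend on $d$, $\varepsilon$, $L$ or $h$.

**Kinetic Ornstein–Uhlenbeck process.** The forward process is

$$
\mathrm d\overrightarrow{\mathbf U}_t=A\overrightarrow{\mathbf U}_t\,\mathrm dt+\Sigma_\varepsilon\,\mathrm dB_t,\qquad
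A=\begin{pmatrix}0&a^2\\-1&-2a\end{pmatrix},\qquad
\Sigma_\varepsilon=\begin{pmatrix}\varepsilon&0\\0&\sigma\end{pmatrix}.
$$

Its initial law is $\pi_0$, with position marginal $\pi_{\rm data}$. We have

$$
\mathrm e^{tA}=\mathrm e^{-at}\begin{pmatrix}1+at&a^2t\\-t&1-at\end{pmatrix},\qquad
\Sigma_{0,t}:=\int_0^t\mathrm e^{rA}\Sigma_\varepsilon^2\,\mathrm e^{rA^\top}\mathrm dr .
$$

The stationary law is $\pi_\infty=\mathcal N(0,\Sigma_{0,\infty})$.

**Backward process.** Let $p_t$ be the density at time $t>0$ and $\mathsf s_t=\nabla\log p_t$. The backward equation is

$$
\mathrm d\overleftarrow{\mathbf U}_\tau=\big(-A\overleftarrow{\mathbf U}_\tau+\Sigma_\varepsilon^2\,\mathsf s_{T-\tau}(\overleftarrow{\mathbf U}_\tau)\big)\mathrm d\tau+\Sigma_\varepsilon\,\mathrm dB_\tau. \tag{1}
$$

## 3 Stability of the Backward Flow

### 3.1 Motivation

The difference $\Delta$ of two solutions of (1) with the same noise satisfies

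$$
\dot\Delta=-(A+\Sigma_\varepsilon^2H)\Delta, \tag{2}
$$

where $H$ is an average of $-\nabla^2\log p_{T-\tau}$. Log-concavity gives $H\succcurlyeq0$, so the term containing $H$ is dissipative in the norm $\|\Sigma_\varepsilon^{-1}\Delta\|$. In that norm, however, $A$ has size $1/\varepsilon$. The resulting bound is $\mathrm e^{CT/\varepsilon}$, and at $\varepsilon=0$ there is no bound.

It is not obvious that averaging over the noise helps. For time-homogeneous diffusions with additive noise, Wasserstein contraction at a constant rate is equivalent to almost sure contraction (Monmarché, 2023). Separations between moments are known for non-convex potentials (Monmarché, 2026). Here a separation appears although every marginal is strongly log-concave.

### 3.2 Settings: Coupling and Backward Discretization

**Synchronous coupling.** Let $\overleftarrow{\mathbf U}^u=(\overleftarrow X^u,\overleftarrow V^u)$ solve (1) from $u$, with the same Brownian motion for all $u$. Its value at time $T$ exists as a limit (Lemma A.2). For $2\le p\le\infty$, set

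$$
\operatorname{Lip}_p(\pi_0):=\sup_{u\ne u'}\frac{\|\overleftarrow X^u_T-\overleftarrow X^{u'}_T\|_{L_p}}{\|u-u'\|}.
$$

**Generative model.** Let $T=Nh$, and let $s_\theta$ approximate the score. Starting from $\bar{\mathbf U}_0\sim\pi_\infty$, define for $\tau=0,h,\dots,T-h$

$$
\bar{\mathbf U}_{\tau+h}=\bar{\mathbf U}_\tau+h\big(-A\bar{\mathbf U}_\tau+\Sigma_\varepsilon^2s_\theta(T-\tau,\bar{\mathbf U}_\tau)\big)+\Sigma_\varepsilon(B_{\tau+h}-B_\tau).
$$

The output is the position $\bar X_T$. This is the scheme of Strasman et al. (2025).

### 3.3 Assumptions

**Regularity assumptions.**

**H1.** The law $\pi_0$ has density $\mathrm e^{-\psi}$ on $\mathbb R^{2d}$ or on an affine subspace, and $\psi-\alpha\|\cdot\|^2/2$ is convex for some $\alpha>0$. The value $\psi=+\infty$ is allowed.

For $1\le L<\infty$, let $\mathcal C_L$ be the set of laws on $\mathbb R^{2d}$ with $\frac12\mathbf I\preccurlyeq\nabla^2\psi\preccurlyeq L\mathbf I$. Let $\mathcal C_\infty$ consist of all laws satisfying H1 with $\alpha=1/2$.

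**Score approximation.**

**H2.** For all grid times $\tau<T$, $\ \|s_\theta(T-\tau,\bar{\mathbf U}_\tau)-\mathsf s_{T-\tau}(\bar{\mathbf U}_\tau)\|_{L_2}\le M$.

### 3.4 Main Results

Write $Q_t=\mathrm e^{tA^\top}\Sigma_{0,t}^{-1}\mathrm e^{tA}$ and $R_t=\alpha\mathbf I+Q_t$.

**Theorem 3.1 (Mean-square contraction).** *Assume H1. For all $u,u'$,*

$$
\mathbb E\big\|\overleftarrow{\mathbf U}^u_T-\overleftarrow{\mathbf U}^{u'}_T\big\|_{R_T}^2\le\big\|Q_T\mathrm e^{-TA}(u-u')\big\|_{R_T^{-1}}^2,
$$

*with equality for $\pi_0=\mathcal N(0,\alpha^{-1}\mathbf I)$. In particular, $\operatorname{Lip}_2(\pi_0)\le C\alpha^{-1}T\mathrm e^{-aT}$, where $C$ depends only on $a,\sigma$.*

*Proof.* The inequality and its equality case are Lemma B.1(a). For the last claim, use $R_T\succcurlyeq\alpha\mathbf I$, $\ Q_T\mathrm e^{-TA}=\mathrm e^{TA^\top}\Sigma_{0,T}^{-1}$, and $\Sigma_{0,T}\asymp\mathbf I$ (Lemma A.1). ∎

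The displayed inequality uses nothing about $A$ and $\Sigma_\varepsilon$ beyond $\Sigma_{0,t}\succ0$. It therefore also holds for higher-order Langevin dynamics.

The pathwise behavior is governed by the positive root of $\kappa^2+3\kappa=1$,

$$
\kappa:=\frac{\sqrt{13}-3}{2}=0.3027\ldots
$$

**Theorem 3.2 (Pathwise instability).** *Let $L\in[1,\infty]$ and $\delta=\varepsilon\vee L^{-1/3}$. There are constants depending only on $a,\sigma,T$ such that:*

*(i) for every $d\ge1$,*

$$
c\,\delta^{-\kappa}\le\sup_{\pi_0\in\mathcal C_L}\operatorname{Lip}_\infty(\pi_0)\le C\,\delta^{-\kappa};
$$

*(ii) for every $d\ge2$, some product law $\pi_0=\pi_{\rm data}\otimes\pi_v\in\mathcal C_L$ has $\operatorname{Lip}_\infty(\pi_0)\ge c\,\delta^{-1/5}$.*

*When $\delta=0$, each lower bound is realized by a single law with $\operatorname{Lip}_\infty=\infty$.*

*Proof.* The upper bound follows from Lemma C.1 as $t\to0$. The lower bounds are Lemmas C.5 and C.6. ∎

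The examples are standard Gaussians conditioned on convex sets, convolved with $\mathcal N(0,\mathbf I/L)$ when $L<\infty$. In (i) the set is $\{x\ge v^4\}$. In (ii) it is a product of two unit discs.

**Theorem 3.3 (Intermediate moments).**

*(i) Under H1, if $2\le p<2+3/\kappa=11.908\ldots$, then $\operatorname{Lip}_p(\pi_0)\le C$, where $C$ depends only on $p,a,\sigma,T$.*

*(ii) For $d=1$ and $\varepsilon=0$, there are $\pi_0\in\mathcal C_\infty$ and $p<\infty$ with $\operatorname{Lip}_p(\pi_0)=\infty$.*

*Proof.* See Lemmas C.2 and C.7. ∎

The instability does not prevent first-order convergence of the degenerate sampler.

**Theorem 3.4 (Sampling error).** *Assume H1, H2 and $\int\|u\|^2\mathrm d\pi_0\le m_2d$. If $h\le1/2$ and $1\le T\le h^{-1/2}$, then*

$$
\mathcal W_2\big(\pi_{\rm data},\mathcal L(\bar X_T)\big)\le C\Big(\sqrt d\,T^2\mathrm e^{-2aT}+M+\sqrt d\,\big(h+\varepsilon\sqrt h\big)\Big),
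$$

*where $C$ depends only on $a,\sigma,\alpha,m_2$.*

*Proof.* Lemma D.1 bounds the error made on a block of steps. The rest of Appendix D propagates these errors by mean-square contraction and sums them. ∎

The term $\varepsilon\sqrt{dh}$ cannot be removed: when $\pi_{\rm data}$ is a point mass, the noise of the last step alone produces it.

For comparison, the log-concave result of Strasman et al. (2025, Theorem 3.2) has rate $\sqrt h$. It requires $\varepsilon>0$, a smooth density and an independent Gaussian velocity. It also requires $2\min_k\alpha_{t_k}(\sigma^2\wedge\varepsilon^2)>(a+1)^2$, with $\alpha_t\le1/\lambda_{\max}(\Sigma_{0,t})$. Since $\lambda_{\max}(\Sigma_{0,\infty})\ge5\varepsilon^2/(4a)$, the left side is at most $8a/5+o(1)$ as $T\to\infty$, so this condition excludes long horizons. Their Theorem 3.1 allows non-log-concave perturbations, which we do not treat.

### 3.5 Gaussian Velocity Case

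With a Gaussian velocity, the denoiser depends on a single $d$-dimensional linear statistic of the state (T. Chen et al., 2025, Proposition 3.1). The isotropic contraction argument applies to that statistic.

**Proposition 3.5.** *Let $\pi_0=\pi_{\rm data}\otimes\mathcal N(0,v^2\mathbf I_d)$, with $\pi_{\rm data}$ $\alpha$-strongly log-concave. Put $\tilde\Gamma_t=Q_t^{-1}+\operatorname{diag}(0,v^2)$ and $\gamma_t=e_1^\top\tilde\Gamma_t^{-1}e_1$, where $e_1=(1,0)^\top$. Then*

$$
\operatorname{Lip}_\infty(\pi_0)\le\frac{\|e_1^\top\tilde\Gamma_T^{-1}\mathrm e^{-TA}\|}{\alpha+\gamma_T},
$$

*with equality for $\pi_{\rm data}=\mathcal N(0,\alpha^{-1}\mathbf I_d)$.*

The proof is in Appendix B.

## 4 Discussion

The mixed derivative can amplify perturbations of a log-concave CLD without bound, and position noise limits this amplification to order $\varepsilon^{-\kappa}$. The amplifying trajectories are rare enough that the second moment satisfies the Gaussian bound. Position noise is therefore unnecessary for $\mathcal W_2$ guarantees in this class.

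Two quantities remain undetermined. The critical moment is finite and at least $2+3/\kappa$. The optimal pathwise exponent for product laws in dimension $d\ge2$ lies between $1/5$ and $\kappa$. Our lower bounds use the noise to steer the trajectory, so they do not apply to the probability flow ODE.

# Supplementary Material

## A Forward Process and Moving Coordinates

We index backward processes by the *level* $t=T-\tau$, which decreases to $0$. Differentials and martingales always refer to the increasing time $\tau$. Set

$$
W_t=\mathrm e^{-tA}\overleftarrow{\mathbf U}_{T-t},\qquad b_t=\mathrm e^{-tA}\Sigma_\varepsilon,\qquad\Gamma_t=\int_0^tb_rb_r^\top\mathrm dr=Q_t^{-1}.
$$

To describe small levels, put $\varrho_t=(\varepsilon^2t+t^3)^{1/2}$, $\ \Theta_t=\operatorname{diag}(\varrho_t,\sqrt t)$, and

$$
D_t=\sigma\begin{pmatrix}a^2t^{3/2}&0\\0&t^{1/2}\end{pmatrix},\quad
\Lambda=\begin{pmatrix}3/2&0\\0&1/2\end{pmatrix},\quad
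\beta=\begin{pmatrix}-1\\1\end{pmatrix},\quad
P=\begin{pmatrix}12&6\\6&4\end{pmatrix}.
$$

The rescaled coefficients are $\hat b_t=\sqrt tD_t^{-1}b_t$ and $P_t=D_tQ_tD_t$.

**Lemma A.1.** *The integral of $b_rb_r^\top$ over any nontrivial interval is positive definite. For $t\le1$, $\ \Gamma_t\asymp\Sigma_{0,t}\asymp\Theta_t^2$. For $t\ge1$, $\ \Sigma_{0,t}\asymp\mathbf I$. For $\varepsilon\le t\le1$,*

$$
\hat b_t\hat b_t^\top=\beta\beta^\top+O(t+\varepsilon^2/t^2),\qquad P_t=P+O(t+\varepsilon^2/t^2).
$$

*Proof.* The columns of $b_r$ are $\varepsilon\mathrm e^{ar}(1-ar,r)^\top$ and $\sigma\mathrm e^{ar}(-a^2r,1+ar)^\top$. The direction of the second is never locally constant, which gives the first claim.

For $r\le t\le1$, multiplying these columns by $\sqrt tD_t^{-1}$ gives $O(\varepsilon/t)$ and $(-r/t,1)^\top+O(t)$. Taking $r=t$ gives the expansion of $\hat b_t\hat b_t^\top$. Averaging over $r$ gives

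$$
P_t^{-1}=\begin{pmatrix}1/3&-1/2\\-1/2&1\end{pmatrix}+O(t+\varepsilon^2/t^2)=P^{-1}+O(t+\varepsilon^2/t^2).
$$

In particular, the second column contributes to $\Gamma_t$ a matrix comparable to $\operatorname{diag}(t^3,t)$. This holds for small $t$, and then for all $t\le1$ by continuity. Hence $P_t$ is bounded and its expansion follows.

The first column contributes a nonnegative matrix lying between $\varepsilon^2\operatorname{diag}(ct,-Ct^3)$ and $C\varepsilon^2\operatorname{diag}(t,t^3)$. Keeping only a small multiple of it in the lower bound gives $\Gamma_t\asymp\Theta_t^2$. The same holds for $\Sigma_{0,t}$, because $\Theta_t^{-1}\mathrm e^{\pm tA}\Theta_t$ is bounded. For $t\ge1$, use $\Sigma_{0,1}\preccurlyeq\Sigma_{0,t}\preccurlyeq\Sigma_{0,\infty}$. ∎

The vector $\mathrm e^{-tA}\overrightarrow{\mathbf U}_t$ has law $\pi_0*\mathcal N(0,\Gamma_t)$. Let

$$
\pi_{t,w}(\mathrm du)\propto\exp\big(-\tfrac12\|u-w\|_{Q_t}^2\big)\pi_0(\mathrm du)
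$$

be the associated posterior, with mean $m_t(w)$ and covariance $\mathsf C_t(w)$. The score of the convolution and its negative derivative are

$$
g_t(w)=Q_t(m_t(w)-w),\qquad S_t=-\nabla g_t=Q_t-Q_t\mathsf C_tQ_t.
$$

We have $\mathsf s_t(u)=\mathrm e^{-tA^\top}g_t(\mathrm e^{-tA}u)$, so (1) becomes

$$
\mathrm dW_t=b_tb_t^\top g_t(W_t)\,\mathrm d\tau+b_t\,\mathrm dB_\tau. \tag{3}
$$

Since $\mathrm dQ_t=Q_tb_tb_t^\top Q_t\,\mathrm d\tau$, the process $\xi_t=Q_tW_t$ satisfies the equivalent equation

$$
\mathrm d\xi_t=(\mathrm dQ_t)\,m_t(W_t)+Q_tb_t\,\mathrm dB_\tau. \tag{4}
$$

A law whose potential is $\frac12\|\cdot\|_R^2$ plus a convex function has covariance at most $R^{-1}$ (Brascamp and Lieb, 1976). A law whose potential has Hessian at most $R$ has covariance at least $R^{-1}$ (Cramér–Rao). Thus, under H1,

$$
0\preccurlyeq\mathsf C_t\preccurlyeq R_t^{-1},\qquad0\preccurlyeq S_t\preccurlyeq Q_t,\qquad S_t\preccurlyeq(\Gamma_t+\mathbf I/L)^{-1}\ \text{ if }\pi_0\in\mathcal C_L. \tag{5}
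$$

In particular, (3) has a unique strong solution at positive levels.

**Lemma A.2.** *Assume H1, and start (3) from $w$ at level $t_0$. As $t\to0$, $W_t$ converges in $L_2$ to some $W_0\sim\pi_{t_0,w}$. The process $m_t(W_t)$ is a continuous martingale with terminal value $W_0$, and*

$$
\mathrm d\big(g_t(W_t)\big)=-S_t(W_t)\,b_t\,\mathrm dB_\tau. \tag{6}
$$

*Proof.* We use the standard filtering construction; see Klartag and Lehec (2025, Proposition 2.5) for its isotropic version. Take $Y\sim\pi_{t_0,w}$ and an independent Brownian motion $B^\circ$. Define

$$
\mathrm dO=b_t^\top Q_tY\,\mathrm d\tau+\mathrm dB^\circ,\qquad Q_tW_t=Q_{t_0}w+\int Qb\,\mathrm dO.
$$

By the Cameron–Martin and Bayes formulas, the law of $Y$ given $O$ down to level $t$ is $\pi_{t,W_t}$. The innovation $B=O-\int b^\top Q\,m(W)\,\mathrm d\tau$ is a Brownian motion, and $W$ solves (4) with this noise. By strong uniqueness, $O$ and $B$ generate the same filtration.

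Moreover, $W_t-Y$ is the sum of $\Gamma_tQ_{t_0}(w-Y)$ and a centered Gaussian vector with covariance at most $\Gamma_t$. Hence $W_t\to Y$ in $L_2$, and $m_t(W_t)$ is the martingale of conditional expectations of $Y$. Itô's formula gives $\mathrm dm=\mathsf CQb\,\mathrm dB$. Since $g=Qm-\xi$, (4) yields (6). ∎

## B Proofs of Theorem 3.1 and Proposition 3.5

Let $\Delta$ denote the difference of a quantity along two solutions with the same noise. As in Klartag and Lehec (2025), we use that $\Delta m$ is a martingale while $\Delta\xi$ has finite variation. We combine these facts in an identity that needs no commutation between the noise and the posterior covariance.

**Lemma B.1.** *Assume H1. If two solutions differ by $\Delta w$ at level $t_0$, then for $0<t\le t_0$:*

*(a) $\mathbb E\|\Delta W_0\|_{R_{t_0}}^2\le\|Q_{t_0}\Delta w\|^2_{R_{t_0}^{-1}}$, with equality for $\pi_0=\mathcal N(0,\alpha^{-1}\mathbf I)$;*

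*(b) $\mathbb E\|\Delta W_0-\Delta m_t\|^2_{Q_t}\le\|\Delta w\|^2_{Q_{t_0}}$;*

*(c) $\mathbb E\|\Delta g_t\|^2_{\Gamma_t}\le\|\Delta w\|^2_{Q_{t_0}}$.*

*Proof.* By (5), $\Delta m_t=\bar{\mathsf C}\Delta\xi_t$ for an averaged covariance satisfying $0\preccurlyeq\bar{\mathsf C}\preccurlyeq R_t^{-1}$. This implies $\bar{\mathsf C}R_t\bar{\mathsf C}\preccurlyeq\bar{\mathsf C}$, so

$$
\Phi_t:=\langle\Delta m_t,\Delta\xi_t\rangle-\|\Delta m_t\|_{R_t}^2\ge0.
$$

By (4), $\mathrm d\Delta\xi=(\mathrm dR)\Delta m$. In Itô's formula the two terms $\Delta m^\top(\mathrm dR)\Delta m$ cancel, leaving

$$
\mathrm d\Phi=\langle\Delta\xi-2R\Delta m,\mathrm d\Delta m\rangle-\operatorname{Tr}\big(R\,\mathrm d[\Delta m]\big),
$$

where $[\cdot]$ is the matrix quadratic variation. Thus $\Phi+\int\operatorname{Tr}(R\,\mathrm d[\Delta m])$ is a nonnegative local martingale. Integrating from level $t_0$ to level $0$,

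$$
\mathbb E\int\operatorname{Tr}\big(R\,\mathrm d[\Delta m]\big)\le\Phi_{t_0}. \tag{7}
$$

The matrix $R_t$ increases as the level decreases. Therefore

$$
\mathbb E\|\Delta W_0\|_{R_{t_0}}^2\le\|\Delta m_{t_0}\|^2_{R_{t_0}}+\Phi_{t_0}=\langle\Delta m_{t_0},\Delta\xi_{t_0}\rangle\le\|\Delta\xi_{t_0}\|_{R_{t_0}^{-1}}^2 .
$$

For the Gaussian law, $\mathsf C_t=R_t^{-1}$ and $\Phi=0$, so equality holds. This proves (a).

Part (b) follows from (7) restricted to levels below $t$, since $\Phi_{t_0}\le\|\Delta w\|_{Q_{t_0}}^2$.

For (c), note that $\mathrm d\Delta g=Q\,\mathrm d\Delta m$, and that $Q_r\Gamma_tQ_r\preccurlyeq Q_r\preccurlyeq R_r$ for $r\ge t$. With all quantities on the right taken at level $t_0$, (7) gives

$$
\mathbb E\|\Delta g_t\|_{\Gamma_t}^2\le\|\Delta m-\Delta w\|_Q^2+\Phi\le\|\Delta w\|_Q^2-\langle\Delta m,\Delta\xi\rangle\le\|\Delta w\|_Q^2.\qquad∎
$$

*Proof of Proposition 3.5.* Put $\vartheta_t=e_1^\top\tilde\Gamma_t^{-1}W_t\in\mathbb R^d$. Integrating out the velocity, the posterior of the position is proportional to $\exp(\langle\vartheta_t,x\rangle-\gamma_t\|x\|^2/2)\,\pi_{\rm data}(\mathrm dx)$, and $g_t(w)=\tilde\Gamma_t^{-1}(e_1m_t^x(w)-w)$. The computation leading to (4) now gives

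$$
\mathrm d\Delta\vartheta_t=\Delta m_t^x\,\mathrm d\gamma_t .
$$

The covariance bound gives $\|\Delta m_t^x\|\le\|\Delta\vartheta_t\|/(\alpha+\gamma_t)$. Hence this last ratio is nonincreasing in $\tau$, and its initial value bounds $\|\Delta m_t^x\|$ at every level. Let $t\to0$. For Gaussian data, all these inequalities are equalities. ∎

## C Proofs of Theorems 3.2 and 3.3

Constants in this section may depend on $T$. By (3), $\mathrm d\Delta W=-b_tb_t^\top\bar S_t\Delta W\,\mathrm d\tau$, where $\bar S_t$ is the average of $S_t$ between the two solutions. Put $s=-\log t$ and $z=(y,\eta)=D_t^{-1}\Delta W_t$. With primes denoting derivatives in $s$,

$$
z'=\big(\Lambda-\hat b_t\hat b_t^\top\hat S\big)z,\qquad\hat S=D_t\bar S_tD_t. \tag{8}
$$

### C.1 Upper bounds

**Lemma C.1.** *Assume H1, and assume that $L=\infty$ or $\pi_0\in\mathcal C_L$. Start two solutions of (1) from $u,u'$. Almost surely, for $0<t\le1$,*

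$$
\|\Delta W_t^x\|+(t\vee\delta)\|\Delta W_t^v\|\le C(t\vee\delta)^{-\kappa}\|u-u'\|.
$$

*Proof.* On levels $[1,T]$, use (5) and Grönwall's lemma.

*Step 1: Levels $\delta\le t\le1$.* We use the quadratic-constraint method of robust control; see Lessard et al. (2016). Let $e_t=t+\varepsilon^2/t^2$. By Lemma A.1, $0\preccurlyeq\hat S\preccurlyeq(1+Ce_t)P$. Put $S^\circ=\hat S/(1+Ce_t)$ and $f=\beta^\top S^\circ z\in\mathbb R^d$. Up to errors $O(e_t\|z\|)$, (8) reads

$$
y'=\tfrac32y+f,\qquad\eta'=\tfrac12\eta-f. \tag{9}
$$

Since $-P/2\preccurlyeq S^\circ-P/2\preccurlyeq P/2$ and $\beta^\top P\beta=4$, we have $\|f-\frac12\beta^\top Pz\|\le\|z\|_P$. As $\beta^\top Pz=-6y-2\eta$, this says

$$
\mathcal K:=3\|y+\eta\|^2-\|f\|^2-\langle f,6y+2\eta\rangle\ge0.
$$

Let $\lambda=1+\kappa$, so that $\lambda^2+\lambda=3$ and $2\lambda+1=\sqrt{13}$. Define

$$
\mathcal V(z)=2\lambda\big(\|y\|^2+\|y+\eta\|^2\big)+2\|\eta\|^2.
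$$

Along (9),

$$
\begin{aligned}
\mathcal V'-\sqrt{13}\,\mathcal V&=(16\lambda-24)\|y\|^2+(12\lambda-24)\langle y,\eta\rangle-12\|\eta\|^2+4\langle f,\lambda y-\eta\rangle\\
&=-\mathcal K-\|f+(3-2\lambda)y+3\eta\|^2\le0.
\end{aligned}
$$

Along (8), therefore, $\mathcal V'\le(\sqrt{13}+Ce_t)\mathcal V$. Since $\int_\delta^1e_t\,\mathrm dt/t\le3/2$, we get $\|z\|\le Ct^{-\sqrt{13}/2}\|u-u'\|$. This is the claim, because $\sqrt{13}/2=\kappa+3/2$.

*Step 2: Levels $t\le\delta$.* Return to (2), and put $\mathcal E=\|\Delta^x\|^2/\delta^2+\|\Delta^v\|^2/\sigma^2$. The matrices $\mathrm e^{\pm tA}$ are bounded in this norm, so it suffices to show that $\mathcal E$ grows by a bounded factor. The matrix $A$ contributes at most $C\mathcal E/\delta$ to $\dot{\mathcal E}$.

If $\delta=\varepsilon$, the contribution of $H$ is $-2\Delta^\top H\Delta\le0$.

If $\delta=L^{-1/3}$, then (5) gives $0\preccurlyeq H\preccurlyeq C\operatorname{diag}(L,1/t)$. The diagonal blocks of $H$ contribute nonpositive terms. Its off-diagonal block has norm at most $C\sqrt{L/t}$, and contributes at most $C\delta\sqrt{L/t}\,\mathcal E=C(\delta t)^{-1/2}\mathcal E$.

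In both cases, the growth rate has a bounded integral over $(0,\delta)$. ∎

**Lemma C.2.** *Theorem 3.3(i) holds.*

*Proof.* We omit the common factor $\|u-u'\|$. By (5), $\|\Delta m_t\|_{Q_t}\le\|\Delta W_t\|_{Q_t}$. Lemma A.1 and Lemma C.1, with $L=\infty$, then give $\|\Delta m_t^x\|\le C(t\vee\varepsilon)^{-\kappa}$ almost surely. Lemma B.1(b) gives

$$
\|\Delta m^x_{t/2}-\Delta m^x_t\|_{L_2}\le C\varrho_t\le C\sqrt t\,(t\vee\varepsilon).
$$

Interpolating between $L_2$ and $L_\infty$,

$$
\|\Delta m^x_{t/2}-\Delta m^x_t\|_{L_p}\le C\Big(\frac t{t\vee\varepsilon}\Big)^{1/p}(t\vee\varepsilon)^{(3-\kappa(p-2))/p}.
$$

For $p<2+3/\kappa$, the sum over $t=2^{-j}$, $j\ge0$, is bounded uniformly in $\varepsilon$. ∎

### C.2 Lower bounds

It suffices to work with $d\le2$. Additional coordinate pairs can be given independent standard Gaussian laws, and their flows decouple.

Write $\hat S_t(w)=D_tS_t(w)D_t$. Fix $t_0\le1$. For a path $w=(w_t)$, let $\mathsf J_t[w]$ be the fundamental matrix of (8) with $\hat S=\hat S_t(w_t)$, equal to the identity at level $t_0$. For a point $w_*$, define

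$$
\mathcal A_t(w,w_*)=t^{3/2}\big\|e_1^\top\big(\mathbf I-P_t^{-1}\hat S_t(w_*)\big)\mathsf J_t[w]\big\|.
$$

**Lemma C.3 (Steering).** *Let $0<t_1<t_0$. With $C$ depending on $t_0$ but not on $t_1$ or $\pi_0$:*

*(a) every solution of (3) started from a point at level $T$ satisfies $\|\mathcal A_{t_1}(W,W_{t_1})\|_{L_p}\le C\operatorname{Lip}_p(\pi_0)$;*

*(b) every continuous path $w$ on $[t_1,t_0]$ and every point $w_*$ satisfy $\mathcal A_{t_1}(w,w_*)\le C\operatorname{Lip}_\infty(\pi_0)$.*

*Proof.* By the martingale property, $\|\Delta m^x_{t_1}\|_{L_p}\le\operatorname{Lip}_p(\pi_0)\|u-u'\|$. Differentiate in each coordinate of $u$ and apply Fatou's lemma. We have $D_t^{-1}(\nabla m_t)D_t=\mathbf I-P_t^{-1}\hat S_t$. By (5), the Jacobian of the flow from level $T$ to level $t_0$ has a deterministically bounded inverse. This gives (a).

For (b), we use the additive-noise case of the support theorem (Stroock and Varadhan, 1972). Consider a path with $\mathrm d\tilde w=b_t\varphi_t\,\mathrm d\tau$, where $\varphi$ is bounded and measurable. It solves (3) with driving path $\int(\varphi-b^\top g(\tilde w))\,\mathrm d\tau$. Solutions depend continuously on the driving path, and Wiener measure has full support. Thus the almost sure bound in (a), for $p=\infty$, holds for $\tilde w$.

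By Lemma A.1, such paths can join any two points in any positive time. We can therefore make $\tilde w$ agree with a piecewise constant approximation of $w$ outside a set of arbitrarily small measure, and end at $w_*$. Since $S$ is bounded and continuous on $[t_1,t_0]\times\mathbb R^{2d}$, the coefficients of (8) converge in $L^1$. Hence $\mathsf J_{t_1}[\tilde w]\to\mathsf J_{t_1}[w]$. ∎

We next produce prescribed Hessians from the boundary of a convex set. Let $E$ be a matrix with orthonormal columns. Call a set $K$ an *$(E,r)$-wedge* if, with componentwise inequalities,

$$
\{z:\|z\|\le r,\ E^\top z\ge r^{-2}\}\subset K\subset\{z:E^\top z\ge0\}.
$$

Put $\Pi(E)=E(E^\top P^{-1}E)^{-1}E^\top$. We allow $E$ to have no columns, in which case $\Pi(E)=0$.

For a convex set $K$ with nonempty interior, let $\pi^{K,L}$ be the standard Gaussian conditioned on $K$ and convolved with $\mathcal N(0,\mathbf I/L)$. For $L<\infty$, the covariance formula for $S_t$ shows that its potential has Hessian between $\frac L{1+L}\mathbf I$ and $L\mathbf I$. Thus $\pi^{K,L}\in\mathcal C_L$ for all $L\in[1,\infty]$.

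**Lemma C.4.** *Let $\pi_0=\pi^{K,L}$ and $\delta\le t\le1$. Suppose that $D_t^{-1}(K-k)$ is an $(E,r)$-wedge, with $r$ sufficiently large. There is a point $w$, depending continuously on $(t,k,E,r)$, such that*

$$
\hat S_t(w)=\Pi(E)+O(1/r+t+\delta^2/t^2).
$$

*Proof.* Let $Q'=(\Gamma_t+\mathbf I/L)^{-1}$. Merging the two Gaussian convolutions gives $S_t(w)=Q'-Q'\mathsf C'Q'$, where $\mathsf C'$ is the covariance of the density proportional to

$$
\exp\big(\langle Q'w,u\rangle-\tfrac12\|u\|^2_{Q'+\mathbf I}\big)\mathbf 1_K(u).
$$

Substitute $u=k+D_tz$, and choose $w$ so that the linear term in $z$ is $-r\sum_i(E^\top z)_i$. Both $D_tQ'D_t$ and $D_t(Q'+\mathbf I)D_t$ are comparable to $\mathbf I$ and equal $P+O(t+\delta^2/t^2)$, because $1/(Lt^3)\le\delta^2/t^2$. Lemma E.1 gives the result. ∎

**Lemma C.5.** *The lower bound in Theorem 3.2(i) holds.*

*Proof.* *Step 1: The extremal Hessian.* Take $d=1$, $\ n=(1-\kappa,1)^\top$ and $E=n/\|n\|$. From $\kappa^2+3\kappa=1$ we get $n^\top P^{-1}n=\frac23(1-\kappa)$ and $3\kappa/(1-\kappa)=\lambda$. Hence

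$$
G:=\Lambda-\beta\beta^\top\Pi(E)=\Lambda-\tfrac\lambda2\beta n^\top.
$$

For $z_*=(\lambda,-\kappa)^\top$ we have $n^\top z_*=2\kappa$, and therefore $Gz_*=(\kappa+\frac32)z_*$. The trace of $G$ is $2-\lambda\kappa/2=\kappa+\frac32$, so its other eigenvalue is zero.

*Step 2: Realization.* Take $K=\{x\ge v^4\}$ and $k_t=(q_t^4,q_t)$, where $-4q_t^3=a^2t/(1-\kappa)$. Expanding the quartic at $q_t$,

$$
D_t^{-1}(K-k_t)=\{z=(y,\eta):E^\top z\ge\phi_t(\eta)\},\qquad0\le\phi_t(\eta)\le C(t^{1/6}\eta^2+t^{1/2}\eta^4).
$$

For small $t$, this is an $(E,t^{-1/30})$-wedge. Lemma C.4 gives a continuous path $w$ along which the matrix in (8) equals $G+O(t^{1/30}+\delta^2/t^2)$.

*Step 3: Growth.* Fix a small $t_0$, and suppose that $0<\delta<t_0^2$. Put $t_1=\delta/t_0$. The perturbation in Step 2 has integral $O(t_0^{1/30})$ against $\mathrm dt/t$ on $[t_1,t_0]$. By Lemma E.2, the vector $\mathsf J_{t_1}[w]z_*$ has norm at least $c(t_0/t_1)^{\kappa+3/2}$, and its direction is within $O(t_0^{1/30})$ of that of $z_*$.

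Apply Lemma C.4 at a fixed interior point of $K$, with no constraints and $r=ct_1^{-1/2}$. It gives a point $w_*$ with $\hat S_{t_1}(w_*)=O(\sqrt{t_0})$. The position component of $z_*$ is nonzero, so for $t_0$ small enough,

$$
\mathcal A_{t_1}(w,w_*)\ge c\,t_1^{-\kappa}.
$$

Lemma C.3(b) concludes. If $\delta=0$, the same argument applies to every $t_1<t_0$, and we let $t_1\to0$. If $\delta\ge t_0^2$, the standard Gaussian suffices, since its Lipschitz constant $\|e_1^\top(\mathbf I+Q_T)^{-1}Q_T\mathrm e^{-TA}\|$ is bounded below. ∎

**Lemma C.6.** *Theorem 3.2(ii) holds.*

*Proof.* Take $d=2$, and let $K$ be the product of two unit discs. Then $\pi^{K,L}$ is a product law. Let $\mathsf i$ be the rotation of $\mathbb R^2$ by $\pi/2$, and set

$$
\Omega=\tfrac{\sqrt3}2,\qquad c_0=\sqrt{12/13},\qquad n_1=(1,0)^\top,\qquad n_2=(c_0,\sqrt{1/13})^\top,\qquad n_j(s)=\mathrm e^{\Omega s\mathsf i}n_j.
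$$

Let $E_s$ have columns $(n_1(s),0)$ and $(0,n_2(s))$, and let $k_t=-(n_1(s),n_2(s))$. The set $D_t^{-1}(K-k_t)$ is defined by

$$
\langle n_1(s),y\rangle\ge\tfrac12\sigma a^2t^{3/2}\|y\|^2,\qquad\langle n_2(s),\eta\rangle\ge\tfrac12\sigma t^{1/2}\|\eta\|^2.
$$

It is an $(E_s,t^{-1/30})$-wedge for small $t$. Take the path given by Lemma C.4, and rotate both components of $z$ by $\mathrm e^{-\Omega s\mathsf i}$. The matrix in (8) becomes $G_\Omega+O(t^{1/30}+\delta^2/t^2)$, where

$$
G_\Omega=\Lambda_\Omega-\beta\beta^\top\Pi(E_0),\qquad\Lambda_\Omega=\operatorname{diag}\big(\tfrac32-\Omega\mathsf i,\ \tfrac12-\Omega\mathsf i\big).
$$

We compute its spectrum. Put $d_1=(\mu-\frac32)^2+\frac34$ and $d_2=(\mu-\frac12)^2+\frac34$, so that $\det(\mu-\Lambda_\Omega)=d_1d_2$. By the matrix determinant lemma, $\det(\mu-G_\Omega)$ is a constant multiple of the determinant of

$$
\begin{pmatrix}d_1&0\\0&d_2\end{pmatrix}E_0^\top\big(P^{-1}+(\mu-\Lambda_\Omega)^{-1}\beta\beta^\top\big)E_0
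=\begin{pmatrix}\frac13(\mu^2-\frac32)&-\frac{c_0}2(\mu^2-\mu+\frac12)\\[2pt]-\frac{c_0}2(\mu^2+\mu-\frac12)&\mu^2+\frac12\end{pmatrix}.
$$

Here we used $(x+\Omega\mathsf i)^{-1}=(x-\Omega\mathsf i)/(x^2+\Omega^2)$ and $\Omega/\sqrt{13}=c_0/4$. This determinant is $\chi(\mu)/78$, where

$$
\chi(\mu)=8\mu^4-8\mu^2-18\mu-15.
$$

The function $\chi(\mu)/\mu^4$ has positive derivative on $(0,\infty)$. Hence $\chi$ has a unique positive root $\nu$, which is simple. Since $\chi(1.7)=-1.9032$, we have $\nu>\frac32+\frac15$. Every complex root satisfies $\chi(|\mu|)\le0$, hence $|\mu|\le\nu$. All other roots therefore have real part less than $\nu$.

An eigenvector $(y,\eta)$ for $\nu$ satisfies $(\nu-\frac32+\Omega\mathsf i)y=-(\nu-\frac12+\Omega\mathsf i)\eta$, so $y\ne0$. Step 3 of Lemma C.5 now applies with $\nu$ in place of $\kappa+\frac32$. It gives $\operatorname{Lip}_\infty\ge c\,\delta^{3/2-\nu}\ge c\,\delta^{-1/5}$. ∎

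**Lemma C.7.** *Theorem 3.3(ii) holds.*

*Proof.* We use a self-similar set, so that amplification at each scale has probability bounded below. Keep $E$, $G$ and $z_*$ from Lemma C.5, and fix a small $\zeta>0$.

*Step 1: An amplifying region.* For large $r$, let

$$
\hat K=\{(y,\eta):y\ge r^{-10}|\eta|^3\},\qquad K=D_1\hat K,\qquad\pi_0=\pi^{K,\infty}.
$$

Then $D_t^{-1}K=\hat K$ for every $t$. At the boundary point with $\eta=-r^5/\sqrt{3(1-\kappa)}$, the inner normal is $E$. Within distance $r$ of this point, the boundary function has second derivative $O(r^{-5})$. Translated to this point, $\hat K$ is thus an $(E,r)$-wedge.

Given $W_t=D_tZ$, the rescaled posterior has density proportional to

$$
\exp\big(\langle P_tZ,z\rangle-\tfrac12\|z\|^2_{P_t+D_t^2}\big)\mathbf 1_{\hat K}(z).
$$

Its mean $\hat m_t(Z)$ and its covariance extend continuously to $t=0$, with $P_0=P$ and $D_0=0$. Apply Lemma E.1 at $t=0$, with $r$ large. By continuity, there are an open ball $\mathcal B$ and $t_0\le\zeta$ such that

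$$
\|\hat S_t(D_tZ)-\Pi(E)\|\le\zeta\qquad\text{for }t\le t_0,\ Z\in\mathcal B.
$$

*Step 2: Probability of remaining there.* In the time $s$, the process $Z=D_t^{-1}W_t$ solves

$$
\mathrm dZ=\big(\Lambda Z+\hat b_t\hat b_t^\top P_t(\hat m_t(Z)-Z)\big)\mathrm ds+\hat b_t\,\mathrm d\hat B_s
$$

for a Brownian motion $\hat B$. Since $\varepsilon=0$, the coefficients are continuous up to $t=0$ and uniformly Lipschitz in $Z$.

Call a unit interval of $s$ *good* if $Z$ spends more than $1-\zeta$ of it in $\mathcal B$ and ends it in $\mathcal B$. This is an open condition on the path. By the support argument of Lemma C.3, it has positive probability from every starting point and every starting level $t\in[0,t_0]$. For the limiting equation at $t=0$, steering is possible because $\beta$ and $\Lambda\beta$ are linearly independent.

This probability is lower semicontinuous in the starting level and point. It is therefore at least some $q>0$ on $[0,t_0]\times\overline{\mathcal B}$. The process reaches $\mathcal B$ at level $t_0$ with positive probability. By the Markov property, the next $j$ intervals are all good with probability at least $cq^j$.

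*Step 3: Growth.* On each good interval, the matrix in (8) differs from $G$ by at most $C\zeta$ in $L^1$, with $C$ independent of $\zeta$ and $r$. Also,

$$
e_1^\top\big(\mathbf I-P^{-1}\Pi(E)\big)z_*=\lambda(7+2\kappa)/6\ne0.
$$

For $\zeta$ small enough, Lemma E.2 gives $\mathcal A_t(W,W_t)\ge c\,\mathrm e^{\kappa j/2}$ at $t=t_0\mathrm e^{-j}$ on the event of Step 2. By Lemma C.3(a),

$$
\operatorname{Lip}_p(\pi_0)\ge c\,q^{j/p}\,\mathrm e^{\kappa j/2}\qquad\text{for all }j\ge1.
$$

The right side is unbounded when $p>2\log(1/q)/\kappa$. ∎

## D Proof of Theorem 3.4

Constants now depend only on $a,\sigma,\alpha,m_2$. Write $\bar U_t=\bar{\mathbf U}_{T-t}$ for the scheme at level $t$, and index exact solutions $U$ of (1) in the same way. With $w=\mathrm e^{-tA}u$, define

$$
|u|_t=\|u\|_{\Sigma_{0,t}^{-1}}=\|w\|_{Q_t},\qquad\mathsf n_t(u)=\|m_t(w)\|+\|g_t(w)\|_{\Gamma_t}.
$$

Since $u=\mathrm e^{tA}m_t(w)-\Sigma_{0,t}\mathsf s_t(u)$, Lemma A.1 gives

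$$
\|u\|+\|\Theta_{t\wedge1}\mathsf s_t(u)\|\le C\,\mathsf n_t(u).
$$

Let $\omega_t=\varrho_t$ for $t\le1$, and $\omega_t=t\mathrm e^{-at}$ for $t>1$. Apply Lemma B.1(a) and (c) conditionally on the starting points. For two exact solutions started at level $t$, and $0<r\le t$,

$$
\|\Delta\mathsf n_r\|_{L_2}\le C\big\||\Delta U_t|_t\big\|_{L_2},\qquad\|\Delta U_0^x\|_{L_2}\le C\omega_t\big\||\Delta U_t|_t\big\|_{L_2}. \tag{10}
$$

The second bound uses $Q_t\asymp\Theta_t^{-2}$ for $t\le1$, and $\|Q_t\|\le Ct^2\mathrm e^{-2at}$ for $t>1$.

**Blocks.** Set $t_0=T$, $\ \ell_j=t_j\wedge1$ and $t_{j+1}=t_j-h\lfloor\ell_j/(2h)\rfloor$, stopping at $t_J=h$. Block $j$ has length between $\ell_j/4$ and $\ell_j/2$. Summing over $j<J$,

$$
\sum\frac h{\ell_j}\le C,\quad\sum\sqrt{\ell_j}\le CT,\quad\sum\omega_{t_{j+1}}\frac h{\ell_j}\le C(h+\varepsilon\sqrt h),\quad\sum\omega_{t_{j+1}}\sqrt{\ell_j}\le C. \tag{11}
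$$

Let $U^j$ be the exact solution started from $\bar U_{t_j}$ at level $t_j$. Let $U^{-1}$ start at level $T$ with law $p_T$, optimally coupled to $\bar U_T$. All processes share the same noise. Put

$$
\mathsf e_j=\big\||U^j_{t_j}-U^{j-1}_{t_j}|_{t_j}\big\|_{L_2},\qquad\mathsf N_j=\sqrt d+\sup_r\|\mathsf n_r(U_r^j)\|_{L_2},
$$

where the supremum runs over the positive levels at which $U^j$ is defined.

**Lemma D.1 (Error on one block).** *For $0\le j<J$,*

$$
\mathsf e_{j+1}\le C\frac h{\ell_j}\mathsf N_j+C\sqrt{\ell_j}\,M.
$$

*Proof.* Write $\ell=\ell_j$, $\ \Theta=\Theta_\ell$ and $F_r(u)=-Au+\Sigma_\varepsilon^2\mathsf s_r(u)$. Throughout the block, $|u|_r\asymp\|\Theta^{-1}u\|$, and

$$
\|\Theta^{-1}A\Theta\|\le C/\ell,\qquad\|\Theta^{-1}\Sigma_\varepsilon\|\le C/\sqrt\ell,\qquad\|\Theta(\nabla\mathsf s_r)\Theta\|\le C.
$$

We measure vectors in the norm $\|\Theta^{-1}\cdot\|$, in which $F_r$ is $C/\ell$-Lipschitz. By (6), along $U=U^j$,

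$$
\mathrm d\big(F_r(U_r)\big)=\big(A^2U_r+(\Sigma_\varepsilon^2A^\top-A\Sigma_\varepsilon^2)\mathsf s_r(U_r)\big)\mathrm d\tau+\nabla F_r(U_r)\Sigma_\varepsilon\,\mathrm dB_\tau.
$$

The drift has $L_2$ norm at most $C\ell^{-2}\mathsf N_j$. The diffusion coefficient has Hilbert–Schmidt norm at most $C\sqrt d\,\ell^{-3/2}$.

Freezing $F_r(U_r)$ over one step thus produces two errors: a term of norm at most $C(h/\ell)^2\mathsf N_j$, and a martingale increment of norm at most $C\sqrt d\,(h/\ell)^{3/2}$. The score approximation adds at most $Ch\ell^{-1/2}M$.

There are at most $\ell/h$ steps, and the martingale increments are orthogonal. Every partial sum of these errors therefore has $L_2$ norm at most $C(h/\ell)\mathsf N_j+C\sqrt\ell\,M$. The discrete Grönwall lemma multiplies this by at most $(1+Ch/\ell)^{\ell/h}\le C$. ∎

**Summation.** Jensen's inequality gives $\mathbb E\|m_t\|^2\le m_2d$ and $\mathbb E\|g_t\|^2_{\Gamma_t}\le2d$ along $U^{-1}$. Hence $\mathsf N_{-1}\le C\sqrt d$. Synchronous coupling of the forward process gives

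$$
\mathsf e_0\le C\|\mathrm e^{TA}\|\,\mathcal W_2(\pi_0,\pi_\infty)\le C\sqrt d\,T\mathrm e^{-aT}.
$$

By (10), $\mathsf N_j\le\mathsf N_{j-1}+C\mathsf e_j$. Lemma D.1, (11) and Grönwall's lemma yield $\mathsf N_j\le C(\sqrt d+TM)$ for all $j$. Telescoping with the second bound in (10),

$$
\|(U_0^J-U_0^{-1})^x\|_{L_2}\le C\sum_{j=0}^J\omega_{t_j}\mathsf e_j\le C\Big(\sqrt d\,T^2\mathrm e^{-2aT}+M+(h+\varepsilon\sqrt h)(\sqrt d+TM)\Big). \tag{12}
$$

**Last step.** Let $w=\mathrm e^{-hA}\bar U_h$. We have $\mathbf I-hA=\mathrm e^{-hA}+O(h^2)$, $\ h\varepsilon^2\le\varrho_h^2$ and $\|\mathsf s_h^x\|\le C\mathsf n_h/\varrho_h$. Hence

$$
\|\bar X_T-w^x\|_{L_2}\le C\varrho_h\mathsf N_J+hM.
$$

Given $w$, the vector $U_0^J$ has law $\pi_{h,w}$. By (5), the conditional expectation of $\|U_0^J-w\|^2_{Q_h}$ is at most $\|g_h(w)\|_{\Gamma_h}^2+2d$. Therefore $\|(U_0^J)^x-w^x\|_{L_2}\le C\varrho_h\mathsf N_J$.

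Add these two bounds to (12), using $\varrho_h\le h+\varepsilon\sqrt h$ and $T(h+\varepsilon\sqrt h)\le2$. Since $(U_0^{-1})^x\sim\pi_{\rm data}$, the theorem follows. ∎

## E Technical Lemmata

**Lemma E.1.** *In a fixed dimension, let $K$ be a Borel $(E,r)$-wedge and let $R\asymp\mathbf I$ be symmetric. For large $r$, the density proportional to $\exp\big(-\frac12\|z\|_R^2-r\sum_i(E^\top z)_i\big)\mathbf 1_K(z)$ has covariance*

$$
R^{-1}-R^{-1}E(E^\top R^{-1}E)^{-1}E^\top R^{-1}+O(1/r).
$$

*Proof.* Choose orthonormal coordinates $(z_1,z_2)$ with $z_2=E^\top z$, and substitute $z_2=x/r$. Compare the resulting unnormalized density with

$$
\exp\Big(-\tfrac12z_1^\top R_{11}z_1-\sum_ix_i\Big)\mathbf 1_{\{x\ge0\}}.
$$

On $\{x\ge0\}$, both are bounded by $\exp(-c\|z_1\|^2-\sum_ix_i)$. Their exponents differ by $O\big((\|z_1\|^2+\|x\|^2)/r\big)$. Their indicators differ only where some $x_i<1/r$ or $\|(z_1,x/r)\|>r$. Their moments of order at most two thus agree up to $O(1/r)$.

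The covariance of $z$ is therefore $\operatorname{diag}(R_{11}^{-1},0)+O(1/r)$. Block inversion gives the stated form. ∎

**Lemma E.2.** *Let $G$ have a simple real eigenvalue $\nu$, with eigenvector $z_*$, and let all its other eigenvalues have smaller real part. Suppose that $z'=(G+\mathcal R_s)z$, $\ z(0)=z_*$, and that the integral of $\|\mathcal R\|$ over every interval of length at most one is at most $\zeta$. If $\zeta$ is small enough, the direction of $z(s)$ stays within $C\zeta$ of that of $z_*$, and*

$$
\|z(s)\|\ge c\exp\Big(\nu s-C\int_0^s\|\mathcal R_r\|\,\mathrm dr\Big).
$$

*Proof.* Choose coordinates with $z_*=(1,0)$ and $G=\operatorname{diag}(\nu,G_2)$. Choose an inner product with $\langle z_2,G_2z_2\rangle\le(\nu-\gamma)\|z_2\|^2$ for some $\gamma>0$. While $z_1>0$ and $x:=\|z_2\|/z_1\le1$, we have almost everywhere

$$
x'\le-\gamma x+C\|\mathcal R_s\|,\qquad(\log z_1)'\ge\nu-C\|\mathcal R_s\|.
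$$

The first inequality gives $x\le C\zeta$, so for small $\zeta$ both conditions persist. Integrating the second gives the growth bound. ∎
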